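# A Logarithmic Barrier for Kernel Mean Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mean matching (KMM) corrects sample selection bias by reweighting the training points. For a distributionally stable algorithm, the quality of the correction is controlled by the distance between these weights and the ideal ones. This paper determines how small the choice of kernel can make that distance. We show that no fixed continuous kernel, on any compact space, has mean squared weight error $O(1/\log^{1+\eta} n)$ with $\eta>0$, where $n$ is the sample size. This holds even when the selection is unbiased. We then give an explicit kernel, with no tuning parameter, whose error is $O(1/\log n)$ in every dimension. We also show that a scale mixture of Gaussian kernels recovers the ideal weights if and only if its variogram is slowly varying at the origin. The same condition decides whether the reweighted error estimate is statistically efficient.

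## 1 Introduction

In many applications, labels are observed only for a biased part of the data. The usual remedy is to weight each labeled point by the inverse of its probability of selection. That probability is rarely known, so the weights must be estimated with the help of the unlabeled points. Kernel mean matching (Huang et al., 2006) does this by fixing a kernel and choosing the weights that bring the mean feature vector of the labeled points closest to that of the whole sample.

Cortes, Mohri, Riley, and Rostamizadeh (2008) introduced *distributional stability* to analyze such methods. It reduces the comparison of two hypotheses to a comparison of the weights on which they were trained. For KMM, they bounded the distance to the ideal weights in terms of the smallest eigenvalue of the kernel matrix. That bound does not show that the weights converge. We ask whether some kernel makes them converge and, if so, how fast.

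Later guarantees for KMM and related methods concern weighted averages of the labels, in which errors of individual weights can cancel (Yu & Szepesvári, 2012; Kallus, 2020). Convergence of the weights themselves is known for variants with a quadratic penalty (Kanamori et al., 2012; Hirshberg et al., 2019). For the original program and a continuous distribution, we know of no earlier kernel with provably convergent weights, and of no lower bound valid for all kernels.

This paper provides both, and the two rates agree up to powers of $\log\log n$. The lower bound assumes nothing about smoothness, invariance, or eigenvalues. It rests on a simple mechanism. If the weights are accurate at sample size $n$, then doubling the sample barely reduces the effective dimension per point. For a continuous kernel, however, that quantity must eventually fall from one to zero.

Our upper bound uses an idea from the study of benign overfitting: a slowly decaying spectral tail acts as a ridge penalty. This was shown for independent sub-Gaussian features by Bartlett et al. (2020), predicted for kernel regression by Mallinar et al. (2022), and realized with kernels that change with $n$ by Haas et al. (2023). That literature also contains lower bounds for kernel interpolation, for Laplace kernels (Rakhlin & Zhai, 2019) and under regularity and spectral conditions (Li et al., 2023). Those results concern linear estimators, whereas the constraints of KMM make its solution nonlinear.

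Section 2 describes the setting. Section 3 proves the lower bound. Section 4 gives a nearly optimal kernel and characterizes the Gaussian scale mixtures whose weights converge. Section 5 relates the weight error to statistical efficiency.

## 2 Kernel Mean Matching

### 2.1 Problem

Let $X$ be a compact metric space and $\mathcal D$ a distribution on $X$ without atoms. A sample $U=(x_1,\dots,x_n)$ is drawn i.i.d. from $\mathcal D$. Each point is selected ($s_i=1$) or not ($s_i=0$) independently, with $\Pr[s_i=1\mid x_i]=p(x_i)$. We assume $p_*\le p\le 1-p_*$ for some $p_*>0$ and write $\bar p=\Pr[s_i=1]$.

Let $S$ be the set of selected points and $m=|S|$. We denote by $\mathcal D'$ the law of a selected point and by $\mathcal D''$ that of an unselected point. Thus $\mathcal D'\le p_*^{-2}\mathcal D''$. The ideal weight of $x_i\in S$ is $\gamma_i=\bar p/p(x_i)$.

Let $K$ be a continuous, strictly positive definite kernel, with feature map $\Phi$ and reproducing kernel Hilbert space $\mathbb H$. The KMM weights $\hat\gamma$ are the almost surely unique solution of

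$$
\min_{w\in[0,B]^m} G(w)=\Big\|\frac1m\sum_{x_i\in S}w_i\Phi(x_i)-\frac1n\sum_{i=1}^n\Phi(x_i)\Big\|
\quad\text{subject to}\quad \Big|\frac1m\sum_i w_i-1\Big|\le\epsilon .
$$

The tolerance $\epsilon\ge0$ is arbitrary and may depend on $m$ and $n$. We assume that the cap $B$ has some slack: for some $b>0$,

$$b\le \bar p/p(x)\le B-b\qquad\text{for all }x.$$

An assumption of this kind is needed. If $p$ is constant, $B=1$, and $\epsilon=0$, the constraints alone force $\hat\gamma=\gamma$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $K_{SY}$ for the kernel matrix between two sets of points $S$ and $Y$.

### 2.2 Weight Error

**Definition 1.** The *weight error* of KMM is
$$\mathcal E_n=\mathbb E\Big[\frac1m\|\hat\gamma-\gamma\|_2^2\Big]\in[0,B^2],$$
where the bracket is zero if $m=0$.

For the weightings $\mathcal W=\gamma/m$ and $\widehat{\mathcal W}=\hat\gamma/m$, we have

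$$
\mathbb E\big[m\,l_2^2(\mathcal W,\widehat{\mathcal W})\big]=\mathcal E_n,\qquad
\mathcal E_n/B\le \mathbb E\big[l_1(\mathcal W,\widehat{\mathcal W})\big]\le\sqrt{\mathcal E_n}. \tag{1}
$$

If $\epsilon=O(n^{-1/2})$, rescaling both weightings to sum to one changes $\sqrt{\mathcal E_n}$ by only $O(n^{-1/2})$.

An algorithm is distributionally $\beta$-stable for a distance $d$ if replacing $\mathcal W$ by $\mathcal W'$ changes its cost at every point by at most $\beta\,d(\mathcal W,\mathcal W')$. By (1), $\mathcal E_n$ governs the guarantees that this notion gives for KMM.

Proposition 4 of Cortes et al. (2008) bounds $l_2(\mathcal W,\widehat{\mathcal W})$ by a quantity of at least $2B\sqrt{\kappa/(m\lambda_{\min}(K_{SS}))}$, where $\kappa=\sup_xK(x,x)$. Since $\lambda_{\min}(K_{SS})\le\kappa$, it does not improve on $\mathcal E_n\le B^2$.

## 3 Lower Bound for Arbitrary Kernels

In this section, the constants depend only on $p_*$, $B$, and $b$. Let
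$$\omega(u)=u\,\big(1+\log(B^2/u)\big),\qquad\omega(0)=0.$$
This function is concave and increasing on $[0,B^2]$.

### 3.1 Interpolation Coefficients

For a list of points $Y$, let $A_Y=K_{SS}^{-1}K_{SY}$. Its column $A_y$ holds the coefficients of the projection of $\Phi(y)$ on the span of $\Phi(S)$. Without constraints, KMM would distribute the mass of an unselected point $y$ according to $A_y$.

To allow for the constraints, we measure these matrices in a way that is insensitive to perturbations of low rank. For a matrix $M$ with singular values $\mathsf s_j$, let

$$\Gamma(M)=\operatorname{tr}\big[MM^\top(I+MM^\top)^{-1}\big]=\sum_j\frac{\mathsf s_j^2}{1+\mathsf s_j^2}.$$

Weyl's inequalities give

$$\Gamma(M+M')\le\Gamma(M)+\operatorname{rank}M'. \tag{2}$$

For any matrix $Z$ with columns $Z_j$, we also have

$$\Gamma(Z)\le\Gamma([M,Z])\le\Gamma(M)+\sum_j\min\big(1,\;Z_j^\top(I+MM^\top)^{-1}Z_j\big). \tag{3}$$

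The first inequality is monotonicity in $ZZ^\top$. For the second, write $\Gamma([M,Z])$ as the sum of $z^\top(I+MM^\top+ZZ^\top)^{-1}z$ over all columns $z$, and bound each term.

**Lemma 1.** *Let $S$ and $S'$ be the selected parts of two independent samples of size $n$. Then*
$$\mathbb E\,\Gamma(K_{SS}^{-1}K_{SS'})\le C\big(n\,\omega(\mathcal E_n)+1\big).$$

*Proof.* Let $l=n-m$. We may restrict to the event that $m$ and $l$ are both at least $p_*n/2$, since its complement has probability at most $2e^{-cn}$ and $\Gamma\le n$.

Condition on $S$, and draw two independent lists $T=(y_j)$ and $T'=(y'_j)$ from $(\mathcal D'')^l$. Put $M=A_T-A_{T'}$. For $\sigma\in\{-1,1\}^l$, let $T_\sigma$ contain $y_j$ if $\sigma_j=1$ and $y_j'$ otherwise. Let $\hat\gamma(\sigma)$ be the KMM solution for $U=S\cup T_\sigma$. Each $T_\sigma$ has the law of the unselected part of $U$. We first bound $\Gamma(M)$ for fixed $T$ and $T'$.

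By optimality, the gradient of $G^2$ at $\hat\gamma(\sigma)$ is a linear combination of $\mathbf 1$ and of the unit vectors $\mathbf e_i$ with $\hat\gamma_i(\sigma)\in\{0,B\}$. This gradient is a multiple of
$$K_{SS}\Big(\frac nm\hat\gamma(\sigma)-\mathbf 1-A_{T_\sigma}\mathbf 1\Big).$$
Subtracting the relations for $\sigma$ and $-\sigma$ gives

$$M\sigma-\frac nm\big(\hat\gamma(\sigma)-\hat\gamma(-\sigma)\big)\in F_J:=K_{SS}^{-1}\operatorname{span}\{\mathbf 1,\ \mathbf e_i: i\in J\}, \tag{4}$$

where $J$ is the set of indices at which either solution equals $0$ or $B$.

Let $\sigma$ be uniform and set $\zeta=\mathbb E_\sigma\|\hat\gamma(\sigma)-\gamma\|_2^2/m$. By Markov's inequality, with probability at least $1/2$,
$$\|\hat\gamma(\sigma)-\gamma\|_2^2+\|\hat\gamma(-\sigma)-\gamma\|_2^2\le4m\zeta .$$
In that case $|J|\le k:=\min(m,\lfloor4m\zeta/b^2\rfloor)$, and (4) gives $\operatorname{dist}^2(M\sigma,F_J)\le Cm\zeta$. Hence there is one set $J$ of size $k$, not depending on $\sigma$, such that the orthogonal projection $\Pi$ on $F_J^\perp$ satisfies

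$$\Pr_\sigma\big[\|\Pi M\sigma\|_2^2\le Cm\zeta\big]\ge\tfrac12\tbinom mk^{-1}. \tag{5}$$

Let $\widetilde M=(I+\Pi MM^\top\Pi)^{-1/2}\Pi M$. It has operator norm at most one, and it satisfies $\|\widetilde M\|_F^2=\Gamma(\Pi M)$ and $\|\widetilde M\sigma\|_2\le\|\Pi M\sigma\|_2$. For any matrix of operator norm at most one,
$$\Pr_\sigma\big[\,\big|\|\widetilde M\sigma\|_2-\|\widetilde M\|_F\big|>t\,\big]\le2e^{-ct^2}$$
(Rudelson & Vershynin, 2013, Theorem 2.1). Comparing this with (5) yields $\Gamma(\Pi M)\le C(m\zeta+1+\log\binom mk)$. Using (2) and $\log\binom mk\le k\log(em/k)$, we obtain

$$\Gamma(M)\le\Gamma(\Pi M)+k+1\le C\big(n\,\omega(\zeta)+1\big). \tag{6}$$

It remains to pass from $M$ to $A_{S'}$. Given $S$, the columns $M_j$ are i.i.d. Let $\Sigma=I+MM^\top$, $\Sigma_j=\Sigma-M_jM_j^\top$, and $q_j=M_j^\top\Sigma_j^{-1}M_j$. By the Sherman–Morrison formula,
$$\Gamma(M)=\sum_j\frac{q_j}{1+q_j}\ge\frac12\sum_j\min(1,q_j).$$
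The column $M_j$ is independent of $\Sigma_j$, and $\Sigma^{-1}\preceq\Sigma_j^{-1}$. Therefore, for fresh independent points $y,y'\sim\mathcal D''$,
$$\mathbb E\big[\min\big(1,(A_y-A_{y'})^\top\Sigma^{-1}(A_y-A_{y'})\big)\mid S\big]\le\frac2l\,\mathbb E[\Gamma(M)\mid S].$$
Drawing $y$ from $\mathcal D'$ instead costs a factor of at most $p_*^{-2}$.

Apply (3) to the matrix with columns $A_x-A_{y'}$, $x\in S'$. It has at most $n$ columns and differs from $A_{S'}$ by a matrix of rank at most one. Since $l\ge p_*n/2$, we get
$$\mathbb E[\Gamma(A_{S'})\mid S]\le1+C\,\mathbb E[\Gamma(M)\mid S].$$
The lemma follows from (6) and Jensen's inequality. ∎

### 3.2 Effective Dimension

For $\theta>0$, let $d_\theta(S)=\operatorname{tr}[K_{SS}(K_{SS}+\theta I)^{-1}]$. This is the empirical version of the effective dimension used in the analysis of ridge regression (Caponnetto & De Vito, 2007). The next lemma shows that it is nearly additive when the interpolation coefficients are small.

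**Lemma 2.** *For disjoint finite sets $S,S'$ and any $\theta>0$,*
$$d_\theta(S)+d_\theta(S')-d_\theta(S\cup S')\le2\Gamma(K_{SS}^{-1}K_{SS'})+2\Gamma(K_{S'S'}^{-1}K_{S'S}).$$

*Proof.* Let $\Omega=(K_{S\cup S',\,S\cup S'}+\theta I)^{-1}$. The left-hand side equals $\operatorname{tr}Z+\operatorname{tr}Z'$, where
$$Z=\theta\big(\Omega_{SS}-(K_{SS}+\theta I)^{-1}\big)$$
and $Z'$ is defined in the same way for $S'$. By block inversion, $Z=\theta F\Omega_{S'S'}F^\top$ with
$$F=(K_{SS}+\theta I)^{-1}K_{SS'}=(K_{SS}+\theta I)^{-1}K_{SS}\,A_{S'}.$$
Since $\theta\Omega\preceq I$, we have both $Z\preceq I$ and $Z\preceq FF^\top$. The singular values of $F$ are at most those of $A_{S'}$. Thus
$$\operatorname{tr}Z\le\sum_j\min(1,\mathsf s_j(A_{S'})^2)\le2\Gamma(A_{S'}).$$
The same argument applies to $Z'$. ∎

Let $\varphi_n(\theta)=\mathbb E[d_\theta(S)]/(\bar pn)$ be the effective dimension per selected point. The union of the selected parts of two independent samples of size $n$ is the selected part of a sample of size $2n$. Lemmas 1 and 2 therefore give the following inequality.

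**Proposition 1.** *For all $n\ge1$ and $\theta>0$,*
$$\varphi_n(\theta)-\varphi_{2n}(\theta)\le C\big(\omega(\mathcal E_n)+1/n\big).$$

**Theorem 1.** *For every continuous, strictly positive definite kernel and every $n\ge1$,*
$$\sum_{j\ge0}\omega(\mathcal E_{2^jn})=\infty .$$
*In particular, for every $\eta>0$,*
$$\mathcal E_n\ge\frac1{\log n\,(\log\log n)^{2+\eta}}\quad\text{for infinitely many }n.$$

*Proof.* The points of $S$ are almost surely distinct, so $K_{SS}$ is invertible. Thus, for fixed $n$, $\varphi_n(\theta)\to1$ as $\theta\to0$.

Next, fix $\theta$ and $\delta>0$. The compact set $\Phi(X)$ lies within distance $\delta$ of a subspace of some finite dimension $k$. Hence $K_{SS}$ is the sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $m\delta^2$. This gives $d_\theta(S)\le k+m\delta^2/\theta$. Since $\delta$ is arbitrary, $\varphi_n(\theta)\to0$ as $n\to\infty$.

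Sum Proposition 1 over $n,2n,4n,\dots$, and then let $\theta\to0$. We find that, for every $n$,
$$1\le C\sum_{j\ge0}\omega(\mathcal E_{2^jn})+\frac{2C}n .$$
So the tails of the series do not tend to zero, and it diverges. If the second claim failed, we would have $\omega(\mathcal E_{2^j})=O(1/(j\log^{1+\eta}j))$, which is summable. ∎

The theorem holds for every distribution and selection probability allowed in Section 2.1, including a constant $p$. Continuity of the kernel is what separates KMM from its penalized variants: adding a constant to $K$ on the diagonal $x=y$ amounts to a quadratic penalty on the weights.

## 4 Weight Error for Radial Kernels

From now on, $X=[0,1]^d$, $\mathcal D$ has a bounded density, and $N=n^{1/d}$. We consider kernels of the form

$$K(x,y)=\int g_t(x,y)\,\rho(dt),\qquad g_t(x,y)=e^{-t|x-y|^2}, \tag{7}$$

where $\rho$ is a probability measure on $(0,\infty)$. Up to an additive constant and a positive factor, these are all the nonconstant continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace, Matérn, and inverse multiquadric kernels. Their Fourier transforms are positive, so they are strictly positive definite and universal.

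Write $K(x,y)=1-v(|x-y|^2)$, where $v(u)=\int(1-e^{-tu})\rho(dt)$ is the *variogram*. Let $\tau(t)=\rho((t,\infty))$. We say that $v$ is *slowly varying* if $v(2u)/v(u)\to1$ as $u\to0$. By Karamata's Tauberian theorem, this holds if and only if $\tau$ is positive and $\tau(2t)/\tau(t)\to1$ as $t\to\infty$. In that case $\tau(t)\sim v(1/t)$ (Bingham et al., 1987, Corollary 8.1.7).

### 4.1 A General Upper Bound

To a weight vector $w$ we associate the *residual* $r\in\mathbb R^n$, with $r_i=\frac nmw_i-1$ on $S$ and $r_i=-1$ elsewhere. We call $r$ feasible if $w$ satisfies the KMM constraints. For a kernel $k$, let $\|r\|_k^2=\sum_{i,j}r_ir_jk(x_i,x_j)$, so that $G(w)=\|r\|_K/n$.

Let $\hat r$ be the residual of $\hat\gamma$, and let $\xi_i=s_i/p(x_i)-1$. Given $U$, the $\xi_i$ are independent, centered, and bounded. Hence $V_0=\|\xi\|_{1+K}$ satisfies $\mathbb E[V_0^2\mid U]\le Cn$. By the inequalities of Hoeffding and McDiarmid, the event
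$$\mathcal G=\{|m/n-\bar p|\le n^{-1/4},\ V_0\le n^{3/4}\}$$
fails with probability at most $Ce^{-c\sqrt n}$. For large $n$, the following facts hold on $\mathcal G$.

* Feasible residuals have entries bounded by a constant.
* A vector $r$ is feasible if it agrees with $\xi$ off $S$, sums to zero, and satisfies $\|r-\xi\|_\infty\le b/2$.
* On $S$, $\hat\gamma_i-\gamma_i=\frac mn(\hat r_i-\xi_i)+O(n^{-1/4})$.

The last fact gives

$$c\,\mathcal E_n-Cn^{-1/2}\le\tfrac1n\mathbb E\big[1_{\mathcal G}\|\hat r-\xi\|_2^2\big]\le C\mathcal E_n+Cn^{-1/2}. \tag{8}$$

To make a vector $z$ sum to zero, we replace it by $z^\circ=z-\frac1m(\sum_iz_i)\,s$, where $s=(s_1,\dots,s_n)$. For any kernel $k$ bounded by one,

$$\|z^\circ\|_k\le2\|z\|_{1+k},\qquad\|z^\circ-z\|_\infty\le\|z\|_{1+k}/m. \tag{9}$$

**Lemma 3.** *Let $f$ be bounded and measurable. For large $n$ and all $h\in\mathbb H$,*
$$\chi_n(f):=\frac1n\mathbb E\Big[1_{\mathcal G}\Big|\sum_i(\hat r_i-\xi_i)f(x_i)\Big|\Big]\le C\Big(\frac{\|h\|_{\mathbb H}}{\sqrt n}+\|f-h\|_{L^1(\mathcal D)}\Big).$$
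*In particular, $\chi_n(f)\to0$.*

*Proof.* On $\mathcal G$, $\xi^\circ$ is feasible, so $\|\hat r\|_K\le2V_0$ and $\|\hat r-\xi\|_K\le3V_0$. Hence $|\sum_i(\hat r_i-\xi_i)h(x_i)|\le3V_0\|h\|_{\mathbb H}$. The sum for $f-h$ is at most $C\sum_i|f-h|(x_i)$. Taking expectations proves the bound. The limit follows because $\mathbb H$ is dense in $L^1(\mathcal D)$. ∎

We next show that a small change of the ideal weights nearly cancels the contribution of the wide Gaussians in (7). We start with random signs. The summation by parts below is the device used in sigma-delta quantization (Daubechies & DeVore, 2003).

**Lemma 4.** *Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs and let $0<\eta\le1$. There are random variables $u_i$ with $|u_i|\le\eta$ such that, for all vectors $\Psi_1,\dots,\Psi_n$ in a Hilbert space, with $\Psi_{n+1}=0$,*
$$\mathbb E\Big\|\sum_{i\le n}(\sigma_i-u_i)\Psi_i\Big\|^2\le C\min\Big(\sum_{i\le n}\|\Psi_i\|^2,\ \eta^{-6}\sum_{i\le n}\|\Psi_i-\Psi_{i+1}\|^2\Big).$$

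*Proof.* Cut the sequence into consecutive blocks. A block ends at the first length $k\ge\eta^{-2}$ at which the mean of its signs lies in $[-\eta,\eta]$. Let $u_i$ be that mean for the block containing $i$.

The blocks are i.i.d. By Hoeffding's inequality, their length $\Lambda$ satisfies $\Pr[\Lambda>k]\le2e^{-\eta^2k/2}$ for $k\ge\eta^{-2}$. Thus $\mathbb E\Lambda^j\le C\eta^{-2j}$ for $j\le4$. Let $\Lambda_i$ be the length of the block containing $i$. At most $2k\eta^2$ blocks start among any $k\ge\eta^{-2}$ consecutive positions, so $\Pr[\Lambda_i=k]\le2k\eta^2\Pr[\Lambda=k]$. It follows that $\mathbb E\Lambda_i\le C\eta^{-2}$ and $\mathbb E\Lambda_i^3\le C\eta^{-6}$.

Let $q_i=\sum_{j\le i}(\sigma_j-u_j)$. It vanishes at the end of each block, so $|q_i|\le2\Lambda_i$. Reversing all signs of one block preserves both the law and the block boundaries. Hence pairs $i,j$ in different blocks contribute nothing to $\mathbb E[u_iu_j]$ or $\mathbb E[q_iq_j]$, and
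$$\sum_j|\mathbb E[u_iu_j]|\le\eta^2\mathbb E\Lambda_i\le C,\qquad\sum_j|\mathbb E[q_iq_j]|\le4\mathbb E\Lambda_i^3\le C\eta^{-6}.$$
These row sums bound the operator norms of the two matrices. The first estimate gives the first bound of the lemma. The second gives the other, since $\sum_{i\le n}(\sigma_i-u_i)\Psi_i=\sum_{i\le n}q_i(\Psi_i-\Psi_{i+1})$. ∎

For a cutoff $t_0\in(0,\infty]$, define
$$K_0=\int_{t\le t_0}g_t\,\rho(dt),\qquad 
\Delta_n(\eta,t_0)=\frac{\eta^{-6}}n+\int_{t\le t_0}\min\Big(1,\frac{\eta^{-6}\sqrt t}N\Big)\rho(dt).$$
In the next two statements, neither the constants nor the threshold on $n$ depend on $\eta$ or $t_0$.

**Lemma 5.** *Let $n$ be large and $n^{-1/8}\le\eta\le b/4$. On $\mathcal G$, there is a feasible $r$ with $\|r-\xi\|_\infty\le2\eta$ such that*
$$\mathbb E\big[1_{\mathcal G}\|r\|_{K_0}^2\big]\le Cn\,\Delta_n(\eta,t_0).$$

*Proof.* Let $V$ be the minimum of $\|\xi+\delta\|_{1+K_0}$ over vectors $\delta$ supported on $S$ with $\|\delta\|_\infty\le\eta$. Take $r=(\xi+\delta)^\circ$ for a minimizer $\delta$. On $\mathcal G$ we have $V/m\le V_0/m\le\eta$. By (9), $r$ is within $2\eta$ of $\xi$, is feasible, and satisfies $\|r\|_{K_0}\le2V$. It suffices to bound $\mathbb EV^2$.

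Condition on $U$. Number its points so that $\sum_{i<n}|x_i-x_{i+1}|\le Cn/N$, by visiting the cells of a grid of mesh $1/\lceil N\rceil$ along a path of adjacent cells. Let $\Psi_i$ be the feature vector of $x_i$ for the kernel $1+K_0$. For $f$ in that feature space, write $f_i=\langle f,\Psi_i\rangle$, and let $p_i=p(x_i)$. By the minimax theorem and the identity $s_i=p_i(1+\xi_i)$,
$$V=\sup_{\|f\|\le1}\sum_i\big(\xi_if_i-\eta s_i|f_i|\big)\le\sup_{\|f\|\le1}\sum_i\big(\xi_i\psi_i(f_i)-\eta p_*|f_i|\big),$$
where $\psi_i(a)=a-\eta p_i|a|$.

By Jensen's inequality, the second moment of the last supremum can only increase if $\xi_i$ is replaced by $\sigma_i(\xi_i-\xi_i')$. Here $\xi'$ is an independent copy of $\xi$ and the $\sigma_i$ are independent uniform signs. The function $(\xi_i-\xi_i')\psi_i$ is $(2/p_*)$-Lipschitz and vanishes at zero.

We now use the one-coordinate contraction inequality (Ledoux & Talagrand, 1991, proof of Theorem 4.12). If $F$ is convex and nondecreasing, $\psi$ is 1-Lipschitz with $\psi(0)=0$, and $(a,a')$ ranges over a bounded subset of $\mathbb R^2$, then
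$$\mathbb EF\big(\sup(a+\sigma_1\psi(a'))\big)\le\mathbb EF\big(\sup(a+\sigma_1a')\big).$$
Applying it to each coordinate with $F(a)=\max(a,0)^2$ gives
$$\mathbb E[V^2\mid U]\le\mathbb E_\sigma\Big[\sup_{\|f\|\le1}\sum_i\Big(\frac2{p_*}\sigma_if_i-\eta p_*|f_i|\Big)\Big]^2\le\frac4{p_*^2}\,\mathbb E_\sigma\|\sigma-u\|_{1+K_0}^2,$$
where $u$ is given by Lemma 4 with parameter $\eta p_*^2/2$.

The squared norm is linear in the kernel, so we apply Lemma 4 to each component. The constant kernel contributes at most $C\eta^{-6}$. The features of $g_t$ have norm one and squared distances $2(1-e^{-t|x-y|^2})\le2\sqrt t\,|x-y|$. So $g_t$ contributes at most $C\min(n,\eta^{-6}(1+n\sqrt t/N))$. Integrating over $t\le t_0$ completes the proof. ∎

The narrow Gaussians in (7) are nearly diagonal on the sample, so they act as a penalty. This leads to the following bound.

**Proposition 2.** *Let $n$ be large, $n^{-1/8}\le\eta\le b/4$, and $t_0=N^2/\eta^2$. If $\tau(t_0)>0$, then*
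$$\mathcal E_n\le C\Big(\eta+\chi_n(1/p-1)+\frac{\Delta_n(\eta,t_0)}{\tau(t_0)}\Big).$$

*Proof.* Let $\tau=\tau(t_0)$ and $Y=\sum_{i\ne j}g_{t_0}(x_i,x_j)$. Since the density is bounded, $\mathbb EY\le Cn^2t_0^{-d/2}\le Cn\eta$. On $\mathcal G$, every feasible $z$ satisfies
$$\big|\,\|z\|_K^2-\|z\|_{K_0}^2-\tau\|z\|_2^2\,\big|\le C\tau Y.$$
Let $r$ be as in Lemma 5. Since $\|\hat r\|_K\le\|r\|_K$,
$$\|\hat r\|_2^2\le\|r\|_2^2+\|r\|_{K_0}^2/\tau+CY\le\|\xi\|_2^2+Cn\eta+\|r\|_{K_0}^2/\tau+CY.$$
The vector $\hat r-\xi$ is supported on $S$, where $\xi_i=1/p(x_i)-1$. Therefore
$$\|\hat r-\xi\|_2^2=\|\hat r\|_2^2-\|\xi\|_2^2-2\sum_i(\hat r_i-\xi_i)\big(1/p(x_i)-1\big).$$
Taking expectations on $\mathcal G$ and using (8) gives the result. ∎

### 4.2 A Nearly Optimal Kernel

Define $K_\star(x,y)=1-v_\star(|x-y|^2)$, where $v_\star(0)=0$ and
$$v_\star(u)=\frac1{1+\log\big(1+\log(1+1/u)\big)}.$$

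This kernel has the form (7). Indeed, $\log(1+u)$ is a complete Bernstein function. That class is closed under composition, addition of positive constants, and the map $f(u)\mapsto1/f(1/u)$ (Schilling et al., 2012, Chapter 7). So $v_\star$ is a Bernstein function with limits $0$ at zero and $1$ at infinity. It therefore equals $\int(1-e^{-tu})\rho(dt)$ for a probability measure $\rho$ on $(0,\infty)$.

**Theorem 2.** *Assume that $p$ is Hölder continuous, or constant on each cell of a finite partition of $X$ into boxes. Then KMM with the kernel $K_\star$ satisfies*
$$\mathcal E_n=O(1/\log n).$$

*Proof.* The variogram $v_\star$ is slowly varying, so $\tau(t)\sim1/\log\log t$. Since $v_\star(2u)-v_\star(u)=\int(e^{-tu}-e^{-2tu})\rho(dt)$, we also have, for large $t$,
$$\rho((t,2t])\le C\big(v_\star(2/t)-v_\star(1/t)\big)\le\frac C{\log t\,(\log\log t)^2}.$$

Apply Proposition 2 with $\eta=1/\log n$. The range $t\le\eta^{16}N^2$ contributes at most $\eta^2$ to $\Delta_n$. The range $\eta^{16}N^2<t\le\eta^{-2}N^2$ is covered by $O(\log\log n)$ dyadic intervals, so it contributes $O(1/(\log n\log\log n))$. Hence $\Delta_n/\tau(t_0)=O(1/\log n)$.

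It remains to bound $\chi_n(f)$ for $f=1/p-1$. Extend $f$ by zero outside $X$. Under either assumption, $\int|f(x+z)-f(x)|\,dx\le C|z|^a$ for some $a>0$. The function
$$h_t=(t/\pi)^{d/2}\int g_t(\cdot,y)f(y)\,dy$$
thus satisfies $\|h_t-f\|_{L^1(\mathcal D)}\le Ct^{-a/2}$. Its norm in the Hilbert space of $g_t$ is at most $Ct^{d/2}$.

Let $I=(e^{\sqrt{\log n}},\,n^{1/(2d)}]$, so that $\rho(I)\sim1/\log\log n$, and let $h=\rho(I)^{-1}\int_Ih_t\,\rho(dt)$. For any points $x_i$ and coefficients $z_i$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_iz_ih(x_i)\Big|\le\frac{Cn^{1/4}}{\rho(I)}\int_I\|z\|_{g_t}\,\rho(dt)\le\frac{Cn^{1/4}}{\sqrt{\rho(I)}}\|z\|_K.$$
So $\|h\|_{\mathbb H}\le Cn^{1/4}\sqrt{\log\log n}$, while $\|h-f\|_{L^1(\mathcal D)}\le Ce^{-a\sqrt{\log n}/2}$. Lemma 3 gives $\chi_n(f)=o(1/\log n)$. ∎

By Theorem 1, no fixed kernel improves this rate by a factor $(\log\log n)^{2+\eta}$.

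The theorem also gives a guarantee for every algorithm that is distributionally $\beta$-stable for $l_1$. Let $R$ denote the generalization error and $h_{\mathcal W}$ the hypothesis trained with weights $\mathcal W$. By (1),
$$\mathbb E\,|R(h_{\widehat{\mathcal W}})-R(h_{\mathcal W})|=O\big(\beta/\sqrt{\log n}\big).$$
No condition number appears, and the learning algorithm need not use $K_\star$.

### 4.3 Characterization of Convergence

To decide which kernels of the form (7) have convergent weights, we need estimates for Gaussian kernel matrices that hold at all bandwidths at once. They are proved in the Appendix.

**Lemma 6.** *Let $\alpha,\delta\in(0,1/4]$. There are constants $a_1,C\ge1$ and $c\in(0,1/2]$ such that the following holds for all large $N$. Let $G_t$ be the matrix of $g_t$ on at most $N^d$ points of $X$ with mutual distances at least $\delta/N$. Then:*

*(a) $\|G_t-I\|\le\alpha$ for $t\ge a_1N^2$.*

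*(b) $G_t\succeq c(1+N/t)^{-CN}I$ for all $t>0$.*

*(c) On a subspace of codimension at most $\alpha N^d$, not depending on $t$, we have $z^\top G_tz\le C(1+N/t)^{-cN}\|z\|_2^2$ for all $t>0$.*

**Theorem 3.** *Let $K$ have the form (7). Then $\mathcal E_n\to0$ if and only if $v$ is slowly varying.*

*Proof.* Suppose that $v$, and hence $\tau$, is slowly varying. Fix $\eta$ and let $t_0=N^2/\eta^2$. Then $n\tau(t_0)\to\infty$. By Karamata's theorem on integrals of slowly varying functions,
$$\int_{t\le t_0}\sqrt t\,\rho(dt)=\int_0^{t_0}\frac{\tau(t)-\tau(t_0)}{2\sqrt t}\,dt=o\big(\sqrt{t_0}\,\tau(t_0)\big).$$
Proposition 2 and Lemma 3 give $\limsup\mathcal E_n\le C\eta$, and $\eta$ is arbitrary.

Conversely, suppose that $\mathcal E_n\to0$ but $v$ is not slowly varying. Then there are $c_0>0$ and arbitrarily large $t_0$ with

$$\tau(2t_0)\le(1-c_0)\tau(t_0). \tag{10}$$

This includes the case where $\tau$ eventually vanishes.

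Fix a small $\alpha>0$. The expected number of points of $S$ within $\delta/N$ of another point of $S$ is $O(\delta^dn)$. Choose $\delta$ to make it at most $\alpha n$. For the rest of the proof, $a_1,c,C$ are the constants of Lemma 6. Define
$$\big(\underline\lambda_N(t),\overline\lambda_N(t)\big)=\begin{cases}(1-\alpha,\ 1+\alpha),&t\ge a_1N^2,\\ \big(c(1+N/t)^{-CN},\ C(1+N/t)^{-cN}\big),&t<a_1N^2,\end{cases}$$
and let $\underline\lambda_N,\overline\lambda_N>0$ be the integrals of these functions against $\rho$.

By Lemma 6 and interlacing, $K_{SS}$ has on average at most $\alpha n$ eigenvalues below $\underline\lambda_N$ and at most $2\alpha n$ above $\overline\lambda_N$. So, for $L$ a power of two,
$$\varphi_n(\underline\lambda_N)\ge\frac12-\frac\alpha{2\bar p},\qquad
\varphi_{L^dn}(\underline\lambda_N)\le\frac{2\alpha}{\bar p}+\frac{\overline\lambda_{LN}}{\overline\lambda_{LN}+\underline\lambda_N}.$$
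Proposition 1 gives $\varphi_n(\theta)-\varphi_{L^dn}(\theta)\le o(1)$, uniformly in $\theta$. Therefore, for each fixed $L$ and all large $n$,

$$\overline\lambda_{LN}\ge(1-12\alpha/\bar p)\,\underline\lambda_N. \tag{11}$$

Now take a large $t_0$ satisfying (10), and choose $n$ with $a_1N^2\le t_0\le2a_1N^2$. Then $\underline\lambda_N\ge(1-\alpha)\tau(t_0)$. We bound $\overline\lambda_{LN}(t)$ on two ranges.

For $t\le2t_0$ and $L\ge2C/c$, we have
$$\overline\lambda_{LN}(t)\le\frac Cc\Big(1+\frac L{4a_1N}\Big)^{-cLN/2}\underline\lambda_N(t).$$
The factor in front tends to $(C/c)e^{-cL^2/(8a_1)}$ as $N\to\infty$. So there is $L_0$ such that it is at most $\alpha$ for each $L\ge L_0$ and large $N$.

For $t>2t_0$, choose $a_0\in(0,1)$ with $Ce^{-c/(2a_0)}\le1$. For large $N$, we have $\overline\lambda_{LN}(t)\le1+\alpha$ outside the window $W_L=(a_0L^2N^2,\,a_1L^2N^2)$, and $\overline\lambda_{LN}(t)\le C$ inside it.

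Fix $\lceil C/\alpha\rceil$ powers of two $L\ge L_0$, not depending on $N$, whose windows are disjoint and lie above $4a_1N^2$. One of them satisfies $\rho(W_L)\le\alpha\tau(t_0)/C$. For this $L$,
$$\overline\lambda_{LN}\le\alpha\underline\lambda_N+(1+\alpha)\tau(2t_0)+\alpha\tau(t_0)\le\Big[\alpha+\frac{(1+\alpha)(1-c_0)+\alpha}{1-\alpha}\Big]\underline\lambda_N.$$
The bracket tends to $1-c_0$ as $\alpha\to0$. For small $\alpha$, this contradicts (11). ∎

The criterion does not involve the dimension, the density, the selection probability, or the cap. A slowly varying function decays more slowly than every power. Thus no Hölder continuous kernel of the form (7) recovers the ideal weights, which rules out all the standard examples at any fixed bandwidth.

## 5 Effect on the Error Estimate

We now show that the weight error appears in the variance of the reweighted empirical error. Fix a hypothesis $h$ with bounded cost $c(h,z)$ on labeled points $z=(x,y)$, and assume that selection is independent of the label given $x$. Let $f(x)$ and $\varsigma^2(x)$ be the conditional mean and variance of the cost. Let $R=\mathbb Ef(x)$ and $\widehat R=\frac1m\sum_{x_i\in S}\hat\gamma_i\,c(h,z_i)$, with $\widehat R=0$ if $m=0$.

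**Proposition 3.** *Let $K$ have the form (7). If $f\in\mathbb H$ and $\inf\varsigma^2>0$, then*
$$n\,\mathbb E(\widehat R-R)^2=\operatorname{Var}f(x)+\mathbb E\frac{\varsigma^2(x)}{p(x)}+\Theta(\mathcal E_n)+o(1).$$

*Proof.* The complement of $\mathcal G$ contributes $o(1)$. On $\mathcal G$,
$$n(\widehat R-R)=\sum_i(f(x_i)-R)+\sum_i\hat r_if(x_i)+\sum_i(\hat r_i+1)\big(c(h,z_i)-f(x_i)\big).$$
The first sum has second moment $n\operatorname{Var}f(x)$.

The second sum is at most $\|f\|_{\mathbb H}\|\hat r\|_K$ in absolute value. By the optimality of $\hat r$ and Lemma 5 with $t_0=\infty$ and $\eta=b/4$, its second moment on $\mathcal G$ is at most $Cn\Delta_n(b/4,\infty)$. This is $o(n)$ by dominated convergence.

Given the inputs and selections, the third sum is centered, with variance $\sum_i(\hat r_i+1)^2\varsigma^2(x_i)$. Expand
$$(\hat r_i+1)^2=\frac{s_i}{p(x_i)^2}+\frac{2(\hat r_i-\xi_i)}{p(x_i)}+(\hat r_i-\xi_i)^2.$$
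The first term gives $n\,\mathbb E[\varsigma^2/p]$. The second gives $o(n)$ by Lemma 3. The third gives $n\Theta(\mathcal E_n)+o(n)$ by (8). ∎

The first two terms of the proposition form the semiparametric efficiency bound for this problem (Hahn, 1998). By Theorem 3, under the assumptions of the proposition, KMM attains that bound exactly when the variogram is slowly varying.

## 6 Conclusion

The best mean squared weight error that KMM can achieve with a fixed continuous kernel is $1/\log n$, up to powers of $\log\log n$. An explicit rough kernel attains this rate, while the standard radial kernels do not give convergent weights at all. Guarantees for KMM that use only the $l_1$ distance between weights can therefore decay no faster than a power of $1/\log n$. Faster guarantees require a penalty, a kernel that changes with the sample size, or an analysis that exploits cancellation among the errors.

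We have not determined the exact power of $\log\log n$. We have also treated only the sample selection model, in which the labeled and unlabeled samples have comparable sizes.

## A Proof of Lemma 6

*(a)* By a volume comparison, at most $(2j+3)^d$ of the points lie within $(j+1)\delta/N$ of a given one. For $t\ge a_1N^2$, the off-diagonal row sums of $G_t$ are thus at most $\sum_{j\ge1}(2j+3)^de^{-a_1\delta^2j^2}$. This is below $\alpha$ for large $a_1$.

For the other two parts, let $t_1=a_1N^2$. Both follow from (a) when $t\ge t_1$, since then $1\le(1+N/t)^N\le e$. So assume $t<t_1$, and let $z$ be a unit vector. We use the representation
$$z^\top G_tz=\int|\hat z(y)|^2\mu_t(y)\,dy,\qquad\hat z(y)=\sum_jz_je^{\mathrm iy\cdot x_j},\qquad\mu_t(y)=\frac{e^{-|y|^2/(4t)}}{(4\pi t)^{d/2}}.$$

*(b)* By (a),
$$\int|\hat z|^2\big(\mu_{t_1}-\tfrac12\mu_{2t_1}\big)\ge\tfrac34-\tfrac58=\tfrac18 .$$
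The function $\mu_{t_1}-\frac12\mu_{2t_1}$ is negative outside a ball $|y|^2\le Ct_1$. Inside that ball, it is at most $e^{Ct_1/(4t)}\mu_t$. Hence

$$G_t\succeq\tfrac18e^{-CN^2/t}I. \tag{12}$$

This proves (b) for $t\ge N$, where $N/t\le2\log(1+N/t)$.

For $t<N$, write $G_t=D_tQ_tD_t$, where $(Q_t)_{ij}=e^{2t\,x_i\cdot x_j}$ and $D_t$ is diagonal with entries $e^{-t|x_i|^2}\in[e^{-dt},1]$. The function $q(t)=z^\top Q_tz$ is a power series in $t$ with nonnegative coefficients. So $\log q$ is convex in $\log t$.

By (12), $q(N)\ge e^{-CN}$. Also, $q(eN)\le N^de^{2edN}\le e^{CN}$. Convexity then gives $q(t)\ge e^{-CN}(t/N)^{2CN}$ for $t<N$. This holds for every unit vector $z$, so
$$G_t\succeq e^{-(C+2d)N}(t/N)^{2CN}I.$$
Since $1+N/t\ge\max(2,N/t)$, part (b) follows.

*(c)* Let $\nu=\alpha^{1/d}/2$ and $k=\lceil\nu N\rceil$. Consider the vectors $z$ with $\sum_jz_jP(x_j)=0$ for all polynomials $P$ of degree less than $k$. They form a subspace of codimension at most $k^d\le\alpha N^d$. For a unit vector in it, Taylor's formula gives

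$$|\hat z(y)|\le N^{d/2}\,\frac{(\sqrt d\,|y|)^k}{k!}. \tag{13}$$

Since $\int|y|^{2k}\mu_t\le(Ctk)^k$, we obtain $z^\top G_tz\le N^d(Ct/N)^k$. If $t\le c_1N$ for a small constant $c_1$, this is at most $N^d2^{-k}(1+N/t)^{-k/2}$, as required.

For $c_1N<t<t_1$, split the integral at $|y|=\nu N/(2e\sqrt d)$. Inside this ball, (13) gives $|\hat z|^2\le N^d4^{-k}\le Ce^{-cN}$. Outside it,
$$\frac{\mu_t(y)}{\mu_{t_1}(y)}=\Big(\frac{t_1}t\Big)^{d/2}\exp\Big(-\frac{|y|^2}4\Big(\frac1t-\frac1{t_1}\Big)\Big)\le Ce^{-cN^2/t}.$$
Using (a) at $t_1$, we conclude that $z^\top G_tz\le C(e^{-cN}+e^{-cN^2/t})$. Finally, $N\log(1+N/t)$ is bounded both by $N\log(1+1/c_1)$ and by $N^2/t$. This proves (c). ∎
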